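# Digital Redesign of Strongly Stabilizing Feedback for Infinite-dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a linear system on a Hilbert space with finitely many inputs be strongly stabilized by a bounded state feedback. Sampling and holding this feedback may destroy stability at every sampling period. We ask whether some other digital controller stabilizes the system. We prove that one does if the open-loop resolvent is bounded on the closed right half-plane outside a compact set, and the sampling period $\tau$ satisfies the Kalman–Ho–Narendra condition for the spectrum in that half-plane. No Riesz basis is needed, and the control operator may be unbounded. The controller consists of a state-feedback gain and an exponentially stable filter of past inputs. For bounded control operators, it can be chosen within $O(\tau)$ of the original feedback as $\tau\to0$, and then the filter can be omitted if there is a spectral gap. For every strongly stable closed-loop generator that violates the resolvent bound, there is a single-input plant which no such controller stabilizes at any period. Finally, we treat Riesz-spectral open and closed loops with one bounded input. Under two summability conditions, and without the resolvent bound, a static gain reproduces the closed loop up to similarity for almost every period.

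## 1. Introduction

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X,\tag{1.1}$$
where $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$ and $u(t)\in\mathbb C^p$. Assume that a bounded feedback $u=Fx$ is known for which the closed-loop semigroup $(T_{BF}(t))_{t\ge0}$ is strongly stable, that is, all its orbits tend to zero. A digital device reads the state only at the times $k\tau$ and keeps the input constant in between. Can such a device stabilize the plant?

The obvious candidate is the *emulated* controller
$$u(t)=Fx(k\tau),\qquad k\tau\le t<(k+1)\tau.\tag{1.2}$$
It preserves exponential stability under fast sampling for large classes of systems [10, 16]. Rebarber and Townley [17] raised the corresponding problem for strong stability, and Wakaiki gave positive answers for strong stability [18] and polynomial stability [19]. In both papers, $A$ has a Riesz basis of eigenvectors, finitely many unstable eigenvalues and no imaginary ones, and further conditions are placed on $B$ and $F$.

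Some restriction is unavoidable. Even for bounded $A$, the controller (1.2) may produce unbounded solutions for every $\tau>0$; see Example 4.3. Strong stability comes with no margin, so it is not enough that the sampling error is small. We therefore cancel the harmful part of this error exactly, using controllers of the form
$$u(t)=u_k,\quad k\tau\le t<(k+1)\tau;\qquad u_k=Kx(k\tau)+\sum_{j=1}^\infty D_ju_{k-j},\tag{1.3}$$
where $K$ is bounded and the matrices $D_j$ decay exponentially.

Our main result, Theorem 2.4, has one hypothesis on the plant besides continuous-time strong stabilizability: the resolvent of $A$ is bounded on the closed right half-plane outside a compact set. It provides a strongly stabilizing controller (1.3) for every period that is nonpathological in the sense of Kalman, Ho, and Narendra [7]. The plant may have infinitely many unstable eigenvalues, uncountable spectrum on the imaginary axis, and an unbounded control operator. The digital loop also inherits the boundary spectrum and the resolvent growth of the continuous-time loop.

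Three further results concern bounded $B$.

- Under the same hypothesis, one can achieve $\|K-F\|+\sum_j\|D_j\|=O(\tau)$ as $\tau\to0$, with $D_j=0$ if $A$ has a spectral gap (Theorem 2.5). Every plant in [18] has such a gap.
- The high-frequency resolvent bound characterizes the strongly stable generators $L$ for which all plants $(L-BF,B)$ can be stabilized digitally (Theorem 2.6).
- Without this bound, small divisors appear. For single-input systems with Riesz-spectral open and closed loops, two summability conditions give an exact static redesign for almost every $\tau$ (Theorem 2.7). For the family in Example 5.2, the condition on $F$ is also necessary.

These theorems change the controller, so they do not contain the results of [18, 19] on (1.2). In finite dimensions, redesign with guaranteed stability is well established; see [2, 11, 12]. In infinite dimensions, sampled-data stabilizability has been studied for exponential stability [8, 9, 15], where a stability margin is available. Perturbation results for strong stability, such as [13], require finite spectrum on the imaginary axis and polynomial resolvent growth near it. We assume neither.

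Section 2 states the results. In Section 3 we describe the effect of sampling near a point of the spectrum. In Section 4 we construct the controller and prove Theorems 2.4 and 2.5. Section 5 contains the proofs of Theorems 2.6 and 2.7, and Section 6 closes with two open questions.

### Notation and terminology

All spaces are complex. We write $\mathbb C_\alpha:=\{s:\operatorname{Re}s>\alpha\}$, $\mathbb E_1:=\{z:|z|>1\}$, and $\mathbb T$ for the unit circle. The symbols $\mathcal L(X,Y)$, $\sigma(A)$, $\rho(A)$, and $R(s,A)=(s-A)^{-1}$ have their usual meanings. We set $\|R(s,A)\|:=\infty$ for $s\in\sigma(A)$. The extrapolation space of $A$ is $X_{-1}$, and extensions of $A$, $T(t)$, and $R(s,A)$ keep their names. A generator is called *Riesz-spectral* if its eigenvalues are simple and its eigenvectors form a Riesz basis.

For a given $\tau>0$, we put
$$s_k:=s+\frac{2\pi ik}{\tau}\quad(k\in\mathbb Z),\qquad m(s):=\frac{1-e^{-\tau s}}{\tau s},\quad m(0):=1.$$

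## 2. Infinite-dimensional sampled-data system

Let $U:=\mathbb C^p$, $B\in\mathcal L(U,X_{-1})$, and $F\in\mathcal L(X,U)$. We call $B$ *bounded* if $B\in\mathcal L(U,X)$. Let $A_{BF}$ be the operator $A+BF$ with domain $\{x\in X:Ax+BFx\in X\}$. Fix $\lambda_0>0$ and $M_0\ge1$ with $\|T(t)\|\le M_0e^{(\lambda_0-1)t}$, and put
$$R_0:=R(\lambda_0,A),\qquad B_0:=R_0B\in\mathcal L(U,X).$$
The operators
$$S(t):=\int_0^tT(\theta)B\,d\theta=(\lambda_0-A)\int_0^tT(\theta)B_0\,d\theta$$
are bounded in $\mathcal L(U,X)$, locally uniformly in $t$.

A *digital controller* is a law (1.3) with $K\in\mathcal L(X,U)$ and $\sum_j\varrho^{-2j}\|D_j\|^2<\infty$ for a specified $\varrho\in(0,1)$. It is *static* if all $D_j$ vanish. The past inputs are stored in the Hilbert space $H_\varrho$ of sequences $v=(v_j)_{j\ge1}$ in $U$ with $\|v\|^2:=\sum_j\varrho^{2j}\|v_j\|^2<\infty$. Define
$$\Lambda v:=(0,v_1,v_2,\dots),\qquad \iota u:=(u,0,\dots),\qquad \mathcal Dv:=\sum_jD_jv_j.$$
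Then $\|\Lambda\|=\varrho$, and one sampling step acts on $X\oplus H_\varrho$ by
$$\Delta:=\begin{bmatrix}T(\tau)&0\\0&\Lambda\end{bmatrix}+\begin{bmatrix}S(\tau)\\ \iota\end{bmatrix}\begin{bmatrix}K&\mathcal D\end{bmatrix}.\tag{2.1}$$
Every bounded operator from $X\oplus H_\varrho$ to $U$ has the form $[K\ \ \mathcal D]$ for a digital controller.

**Definition 2.1.** A digital controller is *strongly stabilizing* if $\Delta^k\to0$ strongly.

In this case $x(t)\to0$ and $u(t)\to0$ for all initial states and all initial histories in $H_\varrho$, because $x(k\tau+t)=T(t)x(k\tau)+S(t)u_k$ for $0\le t\le\tau$. For a static controller, the definition says that $(T(\tau)+S(\tau)K)^k\to0$ strongly, as in [18].

### 2.1. Basic facts on equivalence of operator functions

Following [6], we call holomorphic operator functions $P_1,P_2$ *equivalent* on an open set if
$$\operatorname{diag}(P_1,I)=G_1\operatorname{diag}(P_2,I)\,G_2$$
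there, where $G_1,G_2$ are holomorphic with invertible values and the identities act on auxiliary spaces. Equivalent functions are invertible at the same points, and at those points
$$P_1(s)^{-1}=a(s)P_2(s)^{-1}b(s)+c(s),\tag{2.2}$$
with $a,b,c$ holomorphic on the whole open set. A block matrix is equivalent to the Schur complement of any invertible diagonal block. We regard $s-A_{BF}$ as a bounded operator from $D(A_{BF})$, with the graph norm, to $X$.

**Lemma 2.2.** *Put $D(z):=I-\sum_{j\ge1}D_jz^{-j}$. On $|z|>\varrho$, the function $z-\Delta$ is equivalent to*
$$P(z):=\begin{bmatrix}z-T(\tau)&-S(\tau)\\-K&D(z)\end{bmatrix}.$$

*Proof.* Since $R(z,\Lambda)\iota u=(z^{-j}u)_{j\ge1}$, the two functions are the Schur complements of $I$ and of $z-\Lambda$ in
$$\begin{bmatrix}z-T(\tau)&0&-S(\tau)\\0&z-\Lambda&-\iota\\-K&-\mathcal D&I\end{bmatrix}.\qquad\square$$

### 2.2. Main results

**Assumption 2.3.**

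- (A1) $A_{BF}$ generates a strongly stable semigroup $(T_{BF}(t))_{t\ge0}$.
- (A2) $\sup\{\|R(s,A)\|:\operatorname{Re}s\ge0,\ |s|\ge r\}<\infty$ for some $r>0$.

Condition (A2) holds, for example, for all generators of holomorphic semigroups. Define
$$\Sigma:=\sigma(A)\cap\overline{\mathbb C_0},\qquad E:=\sigma(A_{BF})\cap i\mathbb R.$$
We call $\tau>0$ *nonpathological* if
$$\tau(\lambda-\mu)\notin2\pi i(\mathbb Z\setminus\{0\})\qquad\forall\lambda\in\Sigma,\ \forall\mu\in\Sigma\cup\{0\}.$$
This holds whenever $\tau|\operatorname{Im}\lambda|<\pi$ on $\Sigma$. Under (A2) the set $\Sigma$ is compact, so all small periods qualify. If $\Sigma\subset\mathbb R$, all periods do. Pathological periods must be excluded already for the harmonic oscillator.

**Theorem 2.4.** *Let Assumption 2.3 hold. For every nonpathological $\tau>0$, there exists a strongly stabilizing digital controller with period $\tau$. It can be chosen so that $\sigma(\Delta)\cap\mathbb T=e^{\tau E}$ and $e^{\tau s}-\Delta$ is equivalent to $s-A_{BF}$ on a neighborhood of $E$.*

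In particular, by (2.2), the quantities $1+\|R(e^{\tau s},\Delta)\|$ and $1+\|R(s,A_{BF})\|$ are comparable near $E$.

**Theorem 2.5.** *Let Assumption 2.3 hold and let $B$ be bounded. There exist $C,\tau^*>0$ such that the following statements hold for every $\tau\in(0,\tau^*)$.*

*a) The controller in Theorem 2.4 can be chosen with $\|K-F\|+\sum_j\|D_j\|\le C\tau$.*

*b) Suppose also that, for some $\alpha,r>0$, the line $\operatorname{Re}s=-\alpha$ lies in $\rho(A)$ and $\|R(s,A)\|$ is bounded on $\{\operatorname{Re}s\ge-\alpha,\ |s|\ge r\}$. Then the controller in a) can be chosen static.*

For the generators in [18], the spectrum is countable and its part in some half-plane $\mathbb C_{-\alpha'}$, $\alpha'>0$, is bounded. Since they are Riesz-spectral, the gap condition in b) holds. Thus every strongly stabilizing $F$ for these plants can be sampled at small $\tau$ after an $O(\tau)$ change of the gain.

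**Theorem 2.6.** *Let $L$ generate a strongly stable semigroup on $X$. The following are equivalent.*

*a) $\limsup_{|\omega|\to\infty}\|R(i\omega,L)\|<\infty$.*

*b) For all $p$, $B\in\mathcal L(\mathbb C^p,X)$, and $F\in\mathcal L(X,\mathbb C^p)$, the plant $(L-BF,B)$ has a strongly stabilizing digital controller for every sufficiently small $\tau$.*

*c) For all $B\in\mathcal L(\mathbb C,X)$, $F\in\mathcal L(X,\mathbb C)$, and $x^0\in X$, there exist $\tau>0$ and a bounded input, constant on each $[k\tau,(k+1)\tau)$, that keeps the state of $(L-BF,B)$ bounded.*

*If a) fails, then the property in c) fails for a dense $G_\delta$ set of pairs $(B,F)$.*

**Theorem 2.7.** *Let $p=1$ and $Bu=bu$ with $b\in X$. Suppose that $A$ is Riesz-spectral with eigenvalues $\lambda_j\ne0$, Riesz basis of eigenvectors $(\phi_j)$, and biorthogonal sequence $(\psi_j)$. Suppose that $A+BF$ is Riesz-spectral with eigenvalues $\mu_n$ and Riesz basis of eigenvectors $(\chi_n)$. If*
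$$\sum_j\left|\frac{\langle b,\psi_j\rangle}{\lambda_j}\right|<\infty,\qquad\sum_n|\mu_nF\chi_n|<\infty,\tag{2.3}$$
*then for almost every $\tau>0$ there exist $K\in\mathcal L(X,\mathbb C)$ and an invertible $V\in\mathcal L(X)$ with*
$$T(\tau)+S(\tau)K=VT_{BF}(\tau)V^{-1}.$$
*If also $\sum_j|\langle b,\psi_j\rangle|<\infty$, then $V$ and $V^{-1}$ can be taken bounded on $D(A)$.*

Under (2.3), strong stability therefore passes to the digital loop for almost every $\tau$. Under the additional condition, so does every polynomial decay rate for initial states in $D(A)$.

## 3. Spectrum and sampling

We work with the bounded operator functions
$$P_A(s):=I+(s-\lambda_0)R_0=R_0(s-A),\qquad P_F(s):=P_A(s)-B_0F.$$
The operator $P_A(s)$ is invertible exactly when $s\in\rho(A)$.

**Lemma 3.1.** *Under (A1), $P_F(s)$ is equivalent to $s-A_{BF}$ on $\mathbb C$, and $E\subset\Sigma$. For $\lambda\in\rho(A_{BF})$ and $s\in\mathbb C$,*
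$$F-(\lambda-s)FR(\lambda,A_{BF})=FP_F(\lambda)^{-1}P_F(s).\tag{3.1}$$

*Proof.* Since $P_F(s)=R_0(s-A-BF)$, we have $\ker P_F(s)=\ker(s-A_{BF})$ and $P_F(\lambda)R(\lambda,A_{BF})=R_0$. In particular, $P_F(\lambda_0)=I-B_0F$ is injective, and hence invertible because $B_0F$ has finite rank. Moreover,
$$P_F(s)=P_F(\lambda)+(s-\lambda)R_0=P_F(\lambda)(s-A_{BF})R(\lambda,A_{BF}).$$
Taking $\lambda=\lambda_0$ gives the equivalence, and general $\lambda$ gives (3.1).

If $i\omega\in\rho(A)$, then $P_F(i\omega)$ is Fredholm of index zero. It is injective, since a strongly stable generator has no imaginary eigenvalue. Hence $i\omega\notin E$. $\square$

Define the entire functions
$$\Phi(s):=\int_0^\tau e^{(\tau-t)s}T(t)\,dt,\qquad\Psi(s):=(\lambda_0-A)\Phi(s)=e^{\tau s}-T(\tau)+(\lambda_0-s)\Phi(s),$$
with integrals taken strongly. They commute with $R_0$, and
$$e^{\tau s}-T(\tau)=(s-A)\Phi(s)=\Psi(s)P_A(s),\qquad S(\tau)=\Psi(0)B_0.\tag{3.2}$$
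The next lemma is a local version of the Parseval argument of Prüss [14]. The point $s$ itself may belong to $\sigma(A)$.

**Lemma 3.2.** *If $\gamma:=\sup_{k\ne0}\|R(s_k,A)\|<\infty$, then $\Psi(s)$ is invertible. With $d:=\max\{0,\lambda_0-\operatorname{Re}s\}$, we have*
$$\Big(\sum_{k\ne0}\|R(s_k,A)y\|^2\Big)^{1/2}\le(1+d\gamma)\frac{M_0^2\tau}{1-e^{-\tau}}\|y\|\qquad\forall y\in X.\tag{3.3}$$

*Proof.* For every $w\in\mathbb C$, Parseval's identity gives
$$\sum_{k\in\mathbb Z}\|\Phi(w_k)x\|^2=\tau\int_0^\tau\|e^{(\tau-t)w}T(t)x\|^2dt.\tag{3.4}$$
Take $w=s+d$ and $x=R(e^{\tau w},T(\tau))y$. Then $\Phi(w_k)x=R(w_k,A)y$, and
$$\|x\|\le \frac{M_0e^{-\tau\operatorname{Re}w}}{1-e^{-\tau}}\|y\|,\qquad\|e^{(\tau-t)w}T(t)\|\le M_0e^{\tau\operatorname{Re}w}.$$
Together with $R(s_k,A)=(I+dR(s_k,A))R(w_k,A)$, this proves (3.3).

Now put $z=e^{\tau s}$ and let $x\in X$ be arbitrary. For $k\ne0$, we have $\Phi(s_k)x=R(s_k,A)(z-T(\tau))x$. Using (3.4) with $w=s$ and then (3.3), we obtain
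$$\|T(\tau)x\|^2\le C_1\int_0^\tau\|T(t)x\|^2dt\le C_2\big(\|\Phi(s)x\|^2+\|(z-T(\tau))x\|^2\big).$$
Since $zx=(z-T(\tau))x+T(\tau)x$, the same bound holds for $\|x\|^2$ with another constant. But $\Phi(s)=R_0\Psi(s)$ and $z-T(\tau)=P_A(s)\Psi(s)$. Thus $\Psi(s)$ is bounded below. The same argument for $A^*$ and $\bar s$ shows that $\Psi(s)^*$ is bounded below. $\square$

**Lemma 3.3.** *On the open set where $\Psi$ is invertible, there is a holomorphic $\mathcal L(U,X)$-valued function $Q$ such that*
$$\begin{bmatrix}e^{\tau s}-T(\tau)&-S(\tau)\end{bmatrix}=\Psi(s)\begin{bmatrix}P_A(s)&-B_0\end{bmatrix}\begin{bmatrix}I&-Q(s)\\0&m(s)I\end{bmatrix}.\tag{3.5}$$

*Proof.* Put
$$q_s(t):=e^{-ts}\int_0^t\big(e^{\theta s}-m(s)e^{\tau s}\big)d\theta.$$
Then $q_s'+sq_s=1-m(s)e^{(\tau-t)s}$ and $q_s(0)=q_s(\tau)=0$. For $g\in C^1[0,\tau]$ and $\lambda\in\mathbb C$, integration by parts gives
$$(\lambda-A)\int_0^\tau g(t)T(t)\,dt=g(0)I-g(\tau)T(\tau)+\int_0^\tau(g'+\lambda g)(t)T(t)\,dt.$$
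Applying this twice shows that
$$\Xi(s):=(\lambda_0-A)^2\int_0^\tau q_s(t)T(t)\,dt$$
is an entire $\mathcal L(X)$-valued function. Applying it with $\lambda=s$ gives
$$\Phi(0)-m(s)\Phi(s)=(s-A)\int_0^\tau q_s(t)T(t)\,dt.$$
Hence $\Psi(0)=m(s)\Psi(s)+P_A(s)\Xi(s)$. By (3.2), formula (3.5) holds with $Q:=\Psi^{-1}\Xi B_0$. $\square$

## 4. Preservation of strong stability

Throughout this section, Assumption 2.3 holds. In particular, $E$ is compact. We first show that local equivalence transfers strong stability. The proof uses smooth cutoffs, as in proofs of Ingham's Tauberian theorem; see [3].

**Lemma 4.1.** *Suppose that $\sigma(\Delta)\cap\overline{\mathbb E_1}\subset e^{\tau E}$ and that $e^{\tau s}-\Delta$ is equivalent to $s-A_{BF}$ near $E$. Then $\Delta^k\to0$ strongly.*

*Proof.* Every point of $\mathbb T$ can be written as $e^{i\tau\omega_0}$ in such a way that
$$e^{\tau s}R(e^{\tau s},\Delta)=a(s)R(s,A_{BF})b(s)+c(s)\tag{4.1}$$
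for $s\in\mathbb C_0$ near $i\omega_0$. Here $a,b,c$ are holomorphic on a full neighborhood of $i\omega_0$, and $R(s,A_{BF})$ is regarded as an operator on $X$. At resolvent points of $\Delta$, take $a=b=0$. At the other points, use (2.2) and the identity $(\lambda_0-A_{BF})R(s,A_{BF})=I+(\lambda_0-s)R(s,A_{BF})$.

Apply Cauchy's formula on $|z|=e^{\tau\xi}$ and a smooth partition of unity on $\mathbb T$. For all small $\xi>0$, the vector $\Delta^ky$ becomes a fixed finite sum of terms
$$\frac{\tau}{2\pi}\int_{\mathbb R}\varphi(\omega)e^{ts}\big(a(s)R(s,A_{BF})b(s)+c(s)\big)y\,d\omega,\qquad s=\xi+i\omega,\quad t=k\tau,$$
where $\varphi\in C_c^\infty(\mathbb R)$ is supported in an interval on which (4.1) is available. In the part containing $c$, let $\xi\downarrow0$. The result tends to zero as $t\to\infty$ by the Riemann–Lebesgue lemma.

For the other part, choose a cutoff $\tilde\varphi$ in the same interval with $\tilde\varphi\varphi=\varphi$. Let $\alpha_\xi$ and $\beta_\xi$ be the inverse Fourier transforms of $\varphi(\omega)a(\xi+i\omega)$ and $\tilde\varphi(\omega)b(\xi+i\omega)$. They depend continuously on small $\xi\ge0$, and $\|\alpha_\xi(\theta)\|+\|\beta_\xi(\theta)\|\le C/(1+\theta^2)$ uniformly in $\xi$. By Fourier inversion, this part equals
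$$\tau e^{t\xi}\iint_{\theta+\theta'\le t}e^{-\xi(t-\theta-\theta')}\alpha_\xi(\theta)\,T_{BF}(t-\theta-\theta')\,\beta_\xi(\theta')y\,d\theta\,d\theta'.$$
The semigroup $T_{BF}$ is uniformly bounded, so we may let $\xi\downarrow0$ by dominated convergence. The limit tends to zero as $t\to\infty$, by strong stability and dominated convergence again. $\square$

We next construct the controller. The idea is to split a Cauchy integral into two pieces, as in the classical separation of singularities. The piece over arcs in $\rho(A_{BF})$ is realized by the gain $K$. The piece over arcs in the open left half-plane, which may cross the spectrum, is realized by the filter.

Let $\varepsilon>0$, and let $\Omega\subset\mathbb C_{-\varepsilon}$ be a finite union of open rectangles with sides parallel to the axes and with disjoint closures. Divide the sides of the positively oriented boundary $\Gamma$ into two groups $\Gamma_1,\Gamma_2$. We require that

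- (C1) $\Gamma_1\subset\rho(A_{BF})$ and $\Gamma_2\subset\{\operatorname{Re}s=-\varepsilon\}$, where sides include their endpoints;
- (C2) on a neighborhood of $\overline\Omega$, $\Psi$ is invertible, $m$ has no zeros, and $s\mapsto e^{\tau s}$ is injective.

Let $\mathcal A$ be the Banach space of $p\times p$ matrix functions that are continuous on $\overline\Omega$ and holomorphic in $\Omega$, with the supremum norm. Let $\mathcal P\subset\mathcal A$ consist of the finite sums $\sum_{j\ge1}C_je^{-j\tau s}$. Define $g:=(m-1)I+FQ$ and
$$J(\lambda,s):=\begin{cases}FR(\lambda,A_{BF})Q(s),&\lambda\in\Gamma_1,\\[4pt]\left(\dfrac{\tau e^{\tau\lambda}m(\lambda)}{e^{\tau\lambda}-e^{\tau s}}-\dfrac{m(s)}{\lambda-s}\right)I,&\lambda\in\Gamma_2.\end{cases}$$
The singularity at $s=\lambda$ is removable, and (C2) excludes all others. Hence $J(\lambda,\cdot)$ is holomorphic near $\overline\Omega$, and $\lambda\mapsto J(\lambda,\cdot)\in\mathcal A$ is continuous on each side. Define $\mathcal J\in\mathcal L(\mathcal A)$ by
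$$(\mathcal JW)(s):=\frac1{2\pi i}\int_\Gamma W(\lambda)J(\lambda,s)\,d\lambda.$$

**Lemma 4.2.** *Suppose that $W\in\mathcal A$ satisfies*
$$mW+\mathcal JW+g=\sum_{j\ge1}C_je^{-j\tau s}\in\mathcal P.\tag{4.2}$$
*Then*
$$K:=F+\frac1{2\pi i}\int_{\Gamma_1}W(\lambda)FR(\lambda,A_{BF})\,d\lambda,\qquad D_j:=-C_j-\frac{\tau}{2\pi i}\int_{\Gamma_2}e^{j\tau\lambda}m(\lambda)W(\lambda)\,d\lambda\tag{4.3}$$
*define a digital controller with $\varrho=e^{-\tau\varepsilon/2}$. The function $e^{\tau s}-\Delta$ is equivalent to $s-A_{BF}$ on the subset of $\Omega\cap\mathbb C_{-\varepsilon/2}$ where the matrix*
$$M(s):=I+\frac1{2\pi i}\int_{\Gamma_1}\frac{W(\lambda)\big(I+FP_F(\lambda)^{-1}B_0\big)}{\lambda-s}\,d\lambda$$
*is invertible.*

*Proof.* We have $\|D_j\|=O(e^{-j\tau\varepsilon})$, which proves the first assertion. For $s\in\Omega$, define
$$N(s):=I+\frac1{2\pi i}\int_{\Gamma_1}\frac{W(\lambda)}{\lambda-s}\,d\lambda,\qquad Y(s):=\frac1{2\pi i}\int_{\Gamma_1}\frac{W(\lambda)FP_F(\lambda)^{-1}}{\lambda-s}\,d\lambda.$$
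Then $M=N+YB_0$, and (3.1) gives
$$N(s)F-K=Y(s)P_F(s).\tag{4.4}$$
By Cauchy's formula,
$$N(s)=I+W(s)-\frac1{2\pi i}\int_{\Gamma_2}\frac{W(\lambda)}{\lambda-s}\,d\lambda.$$
The definitions of $g$ and $J$ therefore yield
$$m(s)N(s)+KQ(s)=I+(mW+\mathcal JW+g)(s)-\frac1{2\pi i}\int_{\Gamma_2}\frac{\tau e^{\tau\lambda}m(\lambda)W(\lambda)}{e^{\tau\lambda}-e^{\tau s}}\,d\lambda.$$
On $\Gamma_2$ we have $e^{\tau\lambda}/(e^{\tau\lambda}-e^{\tau s})=-\sum_{j\ge1}e^{j\tau(\lambda-s)}$. By (4.2) and (4.3), it follows that
$$m(s)N(s)+KQ(s)=D(e^{\tau s}).\tag{4.5}$$

Now (3.5) and (4.5) give
$$P(e^{\tau s})=\begin{bmatrix}\Psi&0\\0&I\end{bmatrix}\begin{bmatrix}P_A&-B_0\\-K&N\end{bmatrix}\begin{bmatrix}I&-Q\\0&mI\end{bmatrix},$$
and (4.4) gives
$$\begin{bmatrix}P_A&-B_0\\-K&N\end{bmatrix}\begin{bmatrix}I&0\\F&I\end{bmatrix}=\begin{bmatrix}I&0\\Y&I\end{bmatrix}\begin{bmatrix}P_F&-B_0\\0&M\end{bmatrix}.$$
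Where $M$ is invertible, the last matrix is equivalent to $P_F$. Lemmas 2.2 and 3.1 finish the proof. $\square$

*Proof of Theorem 2.4.* We first obtain the equivalence near $E$ and then remove the remaining unstable spectrum. If $E$ is empty, take $K=F$, $D_j=0$, and any $\varrho$, and begin with Step 3.

*Step 1: Choice of $\Omega$.* Since $\tau$ is nonpathological, $s_k\in\rho(A)$ for all $s\in\Sigma$ and $k\ne0$. By (A2) and Lemma 3.2, $\Psi$ is invertible on $\Sigma$. Also, $m\ne0$ on $\Sigma$, and $e^{\tau s}$ is injective there. A locally injective continuous map that is injective on a compact set is injective near it. Thus the three properties in (C2) hold on a neighborhood of $\Sigma\supset E$.

For $\delta>0$, the set $\{\omega\in\mathbb R:\operatorname{dist}(i\omega,E)\le\delta\}$ is a finite union of disjoint intervals $[a_l,b_l]$, and $ia_l,ib_l\in\rho(A_{BF})$. Let
$$\Omega:=\bigcup_l\{s:|\operatorname{Re}s|<\varepsilon,\ a_l<\operatorname{Im}s<b_l\},$$
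and let $\Gamma_2$ consist of the left sides. Then $E\subset\Omega$. Conditions (C1) and (C2) hold if first $\delta$ and then $\varepsilon$ are chosen small.

*Step 2: Solution of (4.2).* Under $\zeta=e^{-\tau s}$, the set $\overline\Omega$ corresponds to finitely many disjoint annular sectors, none of them a full annulus. Their union has connected complement. If $f$ is a matrix function holomorphic near $\overline\Omega$, then Runge's theorem approximates $\zeta^{-1}f$ uniformly by polynomials in $\zeta$. Hence $f$ lies in the closure of $\mathcal P$.

Let $\eta>0$, and choose $g_0\in\mathcal P$ with $\|g-g_0\|\le\eta$. By uniform continuity on each side, $\lambda\mapsto J(\lambda,\cdot)$ is a uniform limit of step functions with values in $\mathcal P$. Thus there is an operator $\mathcal J_0:\mathcal A\to\mathcal P$ with $\|\mathcal J-\mathcal J_0\|\le\eta$. Multiplication by $m$ is invertible on $\mathcal A$. For small $\eta$, the equation
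$$mW+(\mathcal J-\mathcal J_0)W=g_0-g$$
therefore has a solution with $\|W\|=O(\eta)$. It satisfies $mW+\mathcal JW+g=\mathcal J_0W+g_0\in\mathcal P$, which is (4.2).

Since $\operatorname{dist}(E,\Gamma)>0$, we have $M=I+O(\eta)$ on $E$. For small $\eta$, Lemma 4.2 gives a controller for which $e^{\tau s}-\Delta$ is equivalent to $s-A_{BF}$ near $E$.

*Step 3: The remaining spectrum.* Let $G:=\overline{\mathbb E_1}\setminus e^{\tau E}$. We claim that, for $z\in G$,
$$z-T(\tau)\text{ is Fredholm}\quad\text{and}\quad[z-T(\tau)\ \ {-S(\tau)}]\text{ is surjective}.\tag{4.6}$$
If $z\notin e^{\tau\Sigma}$, then $z-T(\tau)$ is invertible by (A2), Lemma 3.2, and (3.2). Otherwise $z=e^{\tau s}$ with $s\in\Sigma\setminus E\subset\rho(A_{BF})$. Then $P_F(s)$ is invertible, so $P_A(s)$ is Fredholm and $[P_A(s)\ \ {-B_0}]$ is surjective. As in Step 1, $\Psi(s)$ is invertible and $m(s)\ne0$. Hence (4.6) follows from (3.5).

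By (2.1) and (4.6), $z-\Delta$ is Fredholm on $G$, which is connected and unbounded. By the analytic Fredholm theorem [5, Sections XI.8 and XVII.2], the set $Z:=\sigma(\Delta)\cap G$ consists of isolated eigenvalues of finite algebraic multiplicity and has no accumulation point in $G$. By Step 2, $Z$ avoids a neighborhood of $e^{\tau E}$, because $\overline{\mathbb C_0}\setminus E\subset\rho(A_{BF})$. Hence $Z$ is finite.

*Step 4: Removal of $Z$.* Let $\Pi$ be the Riesz projection of $\Delta$ for $Z$, and put $\mathbf Su:=(S(\tau)u,\iota u)$. For $z\in Z$, the operator $[z-\Delta\ \ \mathbf S]$ is surjective, by (2.1), (4.6), and the invertibility of $z-\Lambda$. Applying $\Pi$ and the Hautus test, we see that the finite-dimensional pair $(\Delta|_{\operatorname{ran}\Pi},\Pi\mathbf S)$ is controllable.

Choose $K_1$ such that $\Delta_2:=\Delta|_{\operatorname{ran}\Pi}+\Pi\mathbf SK_1$ is nilpotent. Adding $K_1\Pi$ to $[K\ \ \mathcal D]$ gives a digital controller whose closed-loop operator on $\ker\Pi\oplus\operatorname{ran}\Pi$ is
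$$\Delta'=\begin{bmatrix}\Delta|_{\ker\Pi}&*\\0&\Delta_2\end{bmatrix}.$$
It has no spectrum in $G$. Near $e^{\tau E}$, both $z-\Delta'$ and $z-\Delta$ are equivalent to $z-\Delta|_{\ker\Pi}$. Thus $\Delta'$ retains the equivalence of Step 2, and $\sigma(\Delta')\cap\overline{\mathbb E_1}=e^{\tau E}$. By Lemma 4.1, the new controller is strongly stabilizing. $\square$

For small $\tau$ and bounded $B$, neither Runge's theorem nor Step 4 is needed.

*Proof of Theorem 2.5.* *Step 1: A fixed rectangle.* By (A2) and the Neumann series, there are $\varepsilon,r>0$ such that $\|R(s,A)\|$ is bounded on
$$\mathcal R:=\{s:\operatorname{Re}s\ge-\varepsilon,\ \max\{\operatorname{Re}s,|\operatorname{Im}s|\}\ge r\}.$$
The identity $R(s,A)x=s^{-1}(x+R(s,A)Ax)$ on $D(A)$ and density show that $\|R(s,A)B\|\to0$ as $|s|\to\infty$ in $\mathcal R$. Increase $r$ so that $\|F\|\,\|R(s,A)B\|\le1/2$ on $\mathcal R$. Then $\mathcal R\subset\rho(A_{BF})$. Put
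$$\Omega:=\{s:-\varepsilon<\operatorname{Re}s<2r,\ |\operatorname{Im}s|<2r\},$$
and let $\Gamma_2$ be its left side. Then (C1) holds.

In case b), a thin strip to the right of $\operatorname{Re}s=-\alpha$ lies in $\rho(A)$. There $\det(I-FR(s,A)B)$ is holomorphic and tends to $1$ at infinity, so its zeros are isolated. We can therefore choose $\varepsilon$ slightly smaller than $\alpha$ with the line $\operatorname{Re}s=-\varepsilon$ in $\rho(A_{BF})$. In this case we take $\Gamma_1=\Gamma$ and $\Gamma_2=\emptyset$.

*Step 2: Estimate of $Q$.* Let $\tau<\min\{1,\pi/(4r)\}$ and $\mathcal S:=\{s:\operatorname{Re}s\ge-\varepsilon,\ |\operatorname{Im}s|\le\pi/\tau\}$. For $s\in\mathcal S$ and $k\ne0$, we have $|\operatorname{Im}s_k|\ge\pi|k|/\tau$. Thus $s_k\in\mathcal R$ and
$$|m(s_k)|\le\frac{|1-e^{-\tau s}|}{\pi|k|}.$$
By Lemma 3.2, $\Psi$ is invertible on $\mathcal S$, so (C2) holds. By (3.3), $\sum_{k\ne0}\|R(s_k,A)B\|^2$ is bounded uniformly in $s\in\mathcal S$ and $\tau$.

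We need the classical aliasing formula (cf. [2]) in the form
$$Q(s)=\sum_{k\ne0}m(s_k)R(s_k,A)B,\qquad s\in\mathcal S.\tag{4.7}$$
For large $\operatorname{Re}s$, formula (3.5) and the Neumann series give
$$m(s)R(s,A)B+Q(s)=R(e^{\tau s},T(\tau))S(\tau)=\int_0^\infty e^{-\tau s(\lfloor t/\tau\rfloor+1)}T(t)B\,dt.$$
The $\tau$-periodic function $e^{st-\tau s(\lfloor t/\tau\rfloor+1)}$ has the $L^2$-convergent Fourier series $\sum_km(s_k)e^{-2\pi ikt/\tau}$. Integrating it against $e^{-st}T(t)B$ proves (4.7) for large $\operatorname{Re}s$. The series in (4.7) converges uniformly on $\mathcal S$ by the Cauchy–Schwarz inequality, so the formula extends to $\mathcal S$.

In the sum $\sum_{k\ne0}\|R(s_k,A)B\|/|k|$, the tail over $|k|>n$ is $O(n^{-1/2})$ uniformly. Each term tends to zero as $\tau\to0$, uniformly in $s\in\mathcal S$. Hence
$$\|Q(s)\|\le\eta(\tau)|1-e^{-\tau s}|\quad\text{on }\mathcal S,\qquad\text{where }\eta(\tau)\to0\text{ as }\tau\to0.\tag{4.8}$$

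*Step 3: The controller.* Uniformly for $\lambda,s\in\overline\Omega$, the functions
$$Q(s),\qquad m(s)-1,\qquad\frac{m(\lambda)-m(s)}{\lambda-s},\qquad\frac{\tau e^{\tau\lambda}}{e^{\tau\lambda}-e^{\tau s}}-\frac1{\lambda-s}$$
are $O(\tau)$, by (4.8) and Taylor expansion. Thus $\|g\|+\|\mathcal J\|=O(\tau)$. For small $\tau$, the equation $mW+\mathcal JW+g=0$ has a solution with $\|W\|=O(\tau)$. By (4.3),
$$\|K-F\|=O(\tau),\qquad\sum_j\|D_j\|\le C_1\tau^2\sum_je^{-j\tau\varepsilon}=O(\tau).$$
In case b), all $D_j$ vanish.

On the compact set $\mathcal K:=\{0\le\operatorname{Re}s\le r,\ |\operatorname{Im}s|\le r\}$, which contains $E$, we have $M=I+O(\tau)$. Hence $e^{\tau s}-\Delta$ is equivalent to $s-A_{BF}$ near $\mathcal K$.

Every $z\in\overline{\mathbb E_1}\setminus e^{\tau\mathcal K}$ equals $e^{\tau s}$ for some $s\in\mathcal S\cap\mathcal R$ with $\operatorname{Re}s\ge0$. Then $z-T(\tau)$ is invertible by (3.2), and its Schur complement in $P(z)$ is
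$$D(z)-K\big(m(s)R(s,A)B+Q(s)\big).$$
Since $|m(s)|\le1$, this matrix differs from $I$ by at most $1/2+o(1)$, uniformly in $z$. So $z\in\rho(\Delta)$ for small $\tau$. Therefore $\sigma(\Delta)\cap\overline{\mathbb E_1}=e^{\tau E}$, and Lemma 4.1 applies. $\square$

The following example shows that the correction of $F$ cannot be omitted.

**Example 4.3.** Let $(\phi_n)$ be the standard basis of $\ell^2$. Put $\mu_n:=i/n-1/n^4$, $A_0:=\operatorname{diag}(\mu_n)$, and $b:=(1/n)_{n\ge1}$. On $X=\ell^2\oplus\ell^2$, consider
$$\dot x_1=A_0x_1+b\big(u-\langle x_2,b\rangle\big),\qquad\dot x_2=A_0x_2.$$
The feedback $Fx:=\langle x_2,b\rangle$ gives the strongly stable generator $A_0\oplus A_0$. Under (1.2), with $x^0=(0,\phi_n)$, variation of constants gives
$$\langle x_1(k\tau),\phi_n\rangle=n^{-2}k\tau e^{k\tau\mu_n}\big(m(\mu_n)-1\big).$$
For $k=\lceil n^4/\tau\rceil$, the modulus is asymptotic to $n\tau/(2e)$. By the uniform boundedness principle, the emulated loop has an unbounded solution for every $\tau>0$.

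On the other hand, $A$ is bounded and $\Sigma=\{0\}$. Theorem 2.4 gives a strongly stabilizing digital controller for every $\tau>0$. For small $\tau$, Theorem 2.5 gives a static one with $K=F+O(\tau)$.

## 5. High frequencies and sampling

A held input has little content at high frequencies. If $u$ is bounded and constant on each $[k\tau,(k+1)\tau)$, its Laplace transform satisfies
$$|\hat u(s)|\le\frac{|1-e^{-\tau s}|}{|s|\,(1-e^{-\tau\operatorname{Re}s})}\,\|u\|_\infty,\qquad s\in\mathbb C_0.\tag{5.1}$$

*Proof of Theorem 2.6.* Assume a). The Neumann series and the Hille–Yosida estimate show that $\|R(s,L)\|$ is bounded on $\{\operatorname{Re}s\ge0,\ |s|\ge r\}$ for some $r$. As in the proof of Theorem 2.5, $\|R(s,L)B\|\to0$ at infinity in this set. Hence $A=L-BF$ satisfies (A2), because $R(s,A)=(I+R(s,L)BF)^{-1}R(s,L)$. Theorem 2.4 now gives b), and b) clearly implies c).

Suppose that a) fails. Then
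$$\limsup_{|\omega|\to\infty}\|R(\xi+i\omega,L)\|\ge1/\xi\qquad\forall\xi>0,\tag{5.2}$$
since otherwise the Neumann series would give a). Write $Bu=bu$, $Fx=\langle x,f\rangle$, and $H(s):=\langle R(s,L)b,f\rangle$. Let $O_n$ be the set of $(b,f)\in X\times X$ for which some $s$ with $0<\operatorname{Re}s<1$ satisfies
$$\operatorname{Re}s\;\|R(s,L)^*f\|>n\left(|1+H(s)|+\frac{|H(s)|}{|s|}\right).\tag{5.3}$$
This set is open.

To prove that it is dense, fix $(b_0,f_0)$ and $\epsilon\in(0,1)$, and put $\xi:=\epsilon^2/6$. By (5.2), there are points $s=\xi+i\omega$ with arbitrarily large $|\omega|$ and unit vectors $y$ with $\|R(s,L)^*y\|\ge1/(2\xi)$. Both $R(s,L)b_0$ and $R(s,L)^*f_0$ tend to zero as $|\omega|\to\infty$. Put $f:=f_0+\epsilon y$ and $v:=R(s,L)^*f$. For large $|\omega|$, we have $\|v\|\ge\epsilon/(3\xi)$ and $|\langle b_0,v\rangle|\le1$. Then
$$b:=b_0-\frac{1+\langle b_0,v\rangle}{\|v\|^2}\,v$$
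satisfies $\|b-b_0\|\le\epsilon$ and $H(s)=-1$. The left side of (5.3) is at least $\epsilon/3$, and the right side is $n/|s|$. Thus $(b,f)\in O_n$ for large $|\omega|$.

By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set. Fix $(b,f)$ in it. By (5.3) and the uniform boundedness principle, there is $x^0\in X$ with
$$\sup_{0<\operatorname{Re}s<1}\frac{\operatorname{Re}s\;|\langle R(s,L)x^0,f\rangle|}{|1+H(s)|+|H(s)|/|s|}=\infty.\tag{5.4}$$
Suppose that a bounded held input, with any period, keeps the state starting at $x^0$ bounded. Taking Laplace transforms in $\dot x=Lx+b(u-\langle x,f\rangle)$, we obtain
$$\langle R(s,L)x^0,f\rangle=(1+H(s))\langle\hat x(s),f\rangle-H(s)\hat u(s).$$
For $0<\operatorname{Re}s<1$, we have $\|\hat x(s)\|\le C/\operatorname{Re}s$, and (5.1) gives $|\hat u(s)|\le C/(|s|\operatorname{Re}s)$. This contradicts (5.4). $\square$

For Theorem 2.7 we need an estimate of small divisors. Define
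$$h_\tau(\zeta):=\frac{\tau}{1-e^{-\tau\zeta}}-\frac1\zeta,\qquad h_\tau(0):=\frac\tau2.$$

**Lemma 5.1.** *If $(a_l)\in\ell^1$ and $(\zeta_l)$ is any complex sequence, then $\sum_l|a_lh_\tau(\zeta_l)|^2<\infty$ for almost every $\tau>0$.*

*Proof.* Fix $\mathcal I=[\tau_1,\tau_2]\subset(0,\infty)$. We have $h_\tau(\zeta)=\tau h_1(\tau\zeta)$ and
$$|h_1(w)|\le C\Big(1+\operatorname{dist}\big(w,2\pi i(\mathbb Z\setminus\{0\})\big)^{-1}\Big).$$
Hence there are $y_0,C_1$, depending only on $\mathcal I$, with the following property. If $\tau\in\mathcal I$ and $|h_\tau(\zeta)|>y\ge y_0$, then $|\tau\operatorname{Im}\zeta-2\pi k|<C_1/y\le\pi$ for some $k\ne0$.

At most $2\tau_2|\operatorname{Im}\zeta|/\pi$ integers $k$ can occur, and each confines $\tau$ to an interval of length $2C_1/(y|\operatorname{Im}\zeta|)$. So the measure of $\{\tau\in\mathcal I:|h_\tau(\zeta)|>y\}$ is at most $C_2/y$, uniformly in $\zeta$. After increasing $C_2$, this holds for all $y>0$. Integrating the distribution function gives
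$$\int_{\mathcal I}\min\{1,|ah_\tau(\zeta)|^2\}\,d\tau\le2C_2|a|.$$
Thus $\sum_l\min\{1,|a_lh_\tau(\zeta_l)|^2\}$ is finite almost everywhere, and the assertion follows. $\square$

*Proof of Theorem 2.7.* Write $b_j:=\langle b,\psi_j\rangle$ and $f_n:=F\chi_n$. Discard the countably many $\tau$ for which $e^{\tau s}$ is not injective on $\{\lambda_j\}\cup\{\mu_n\}\cup\{0\}$.

*Step 1: An intertwining operator.* Define
$$K_0\chi_n:=f_n\big(1+\mu_nh_\tau(\mu_n)\big)=\frac{f_n}{m(\mu_n)},\qquad W\chi_n:=\mu_nf_n\sum_j\frac{b_j}{\lambda_j}\big(h_\tau(\mu_n-\lambda_j)-h_\tau(\mu_n)\big)\phi_j.$$
We have $(f_n)\in\ell^2$. By (2.3) and Lemma 5.1, for almost every $\tau$ the functional $K_0$ is bounded and $W$ is a Hilbert–Schmidt operator. Put $V:=I+W$. We claim that
$$VT_{BF}(\tau)=T(\tau)V+S(\tau)K_0.\tag{5.5}$$
In coordinates, this says
$$(e^{\tau\mu_n}-e^{\tau\lambda_j})\langle V\chi_n,\psi_j\rangle=\frac{e^{\tau\lambda_j}-1}{\lambda_j}\cdot\frac{b_jf_n}{m(\mu_n)}.\tag{5.6}$$
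The eigenvalue equation for $\chi_n$ gives $(\mu_n-\lambda_j)\langle\chi_n,\psi_j\rangle=b_jf_n$. If $\mu_n=\lambda_j$, both sides of (5.6) therefore vanish. Otherwise (5.6) follows from the elementary identity
$$\frac1{\mu-\lambda}+\frac\mu\lambda\big(h_\tau(\mu-\lambda)-h_\tau(\mu)\big)=\frac{e^{\tau\lambda}-1}{\lambda\,(e^{\tau\mu}-e^{\tau\lambda})\,m(\mu)}.$$

*Step 2: Invertibility.* We use an invariant-subspace argument of the kind familiar from Fredholm backstepping [4]. The operator $V$ is Fredholm of index zero. Suppose that $\ker V\ne\{0\}$.

If $K_0$ vanishes on $\ker V$, then this finite-dimensional space is invariant under $T_{BF}(\tau)$ by (5.5). Since the numbers $e^{\tau\mu_n}$ are distinct, it contains some $\chi_n$. Then $K_0\chi_n=0$, so $f_n=0$ and $V\chi_n=\chi_n$. This is a contradiction.

Otherwise, choose $x\in\ker V$ with $K_0x=1$. By (5.5), $S(\tau)1=VT_{BF}(\tau)x\in\operatorname{ran}V$. Using (5.5) again, we see that $\operatorname{ran}V$ is invariant under $T(\tau)$. Its orthogonal complement is nonzero, finite-dimensional, and invariant under $T(\tau)^*$. Since the numbers $e^{\tau\lambda_j}$ are distinct, it contains some $\psi_j$. From $\langle S(\tau)1,\psi_j\rangle=0$ and $e^{\tau\lambda_j}\ne1$, we get $b_j=0$. Then $V^*\psi_j=\psi_j$, which contradicts $\psi_j\perp\operatorname{ran}V$.

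Thus $V$ is invertible, and $K:=K_0V^{-1}$ has the required property.

If also $(b_j)\in\ell^1$, Lemma 5.1 shows that $W\in\mathcal L(X,D(A))$ for almost every $\tau$. Then $V=I+W$ and $V^{-1}=I-WV^{-1}$ are bounded on $D(A)$. $\square$

We close with a family of plants for which the condition on $F$ in (2.3) is exact.

**Example 5.2.** Let $X=\ell^2$ with standard basis $(\phi_n)$. Let $b=(b_n)$ and $\gamma=(\gamma_n)$ be positive sequences in $\ell^2$ such that $2\|b\|\|\gamma\|<1$ and $(n\gamma_n)$ is nonincreasing. Put $Bu:=bu$ and
$$\lambda_n:=in+b_n\gamma_n,\qquad\mu_n:=in-b_n\gamma_n,\qquad A:=\operatorname{diag}(\lambda_n),\qquad\chi_n:=-2\gamma_nR(\mu_n,A)b.$$
Then $\langle\chi_n,\phi_n\rangle=1$, and $|\langle\chi_n,\phi_j\rangle|\le2\gamma_nb_j$ for $j\ne n$. Hence $\sum_n\|\chi_n-\phi_n\|^2<1$, so $(\chi_n)$ is a Riesz basis. Define the bounded functional $F$ by $F\chi_n:=-2\gamma_n$. Then $(A+BF)\chi_n=\mu_n\chi_n$, and the continuous-time loop is strongly stable.

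If $\sum_nn\gamma_n<\infty$, Theorem 2.7 gives a static strongly stabilizing controller for almost every $\tau$.

If $\sum_nn\gamma_n=\infty$, then for almost every $\tau$ no digital controller is strongly stabilizing. To see this, let a bounded held input produce a bounded state. Since $\operatorname{Re}\lambda_n>0$, we have $\langle x^0,\phi_n\rangle=-b_n\hat u(\lambda_n)$. With $\theta:=\tau/(2\pi)$, estimate (5.1) gives
$$|\langle x^0,\phi_n\rangle|\le C_\tau\|u\|_\infty\,\delta_n,\qquad\delta_n:=\frac{\operatorname{dist}(n\theta,\mathbb Z)}{n\gamma_n}+\frac{b_n}n.$$
Khintchine's theorem [1, Chapter VII] states that if $(c_n)$ is positive, nonincreasing, and not summable, then for almost every $\theta$ the inequality $\operatorname{dist}(n\theta,\mathbb Z)<c_n$ holds infinitely often. Applying it to $c_n=n\gamma_n/l$ for each $l\in\mathbb N$, we obtain $\liminf_n\delta_n=0$ for almost every $\tau$. For such $\tau$, there is $x^0\in\ell^2$ with $\sup_n|\langle x^0,\phi_n\rangle|/\delta_n=\infty$. No bounded held input keeps the state starting at this $x^0$ bounded.

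## 6. Concluding remarks

For Hilbert space plants with finitely many inputs and a bounded high-frequency resolvent, strong stabilizability by bounded state feedback survives sampling at every nonpathological period. The feedback has to be redesigned in general, and the redesigned loop is equivalent to the original one near its boundary spectrum. We do not know whether the filter in (1.3) can always be removed when there is no spectral gap. The construction also uses samples of the full state, and the case of output feedback remains open.
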